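# Estimating a Hölder Continuous Product Function via Shrinkage in an Arbitrary Dictionary: the Trade-off between Size and Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of an $\alpha$-Hölder function from $n$ equally spaced observations with Gaussian errors, under mean squared error at the design points. An estimator has order $m$ if it is a sum of at most $2^m$ terms, each a function of $m$ fixed linear statistics with finite variance under pure noise. This includes termwise and blockwise shrinkage with fixed rules in any basis or redundant dictionary.

For Hölder functions which are products of $d\ge2$ univariate factors, the minimax risk is $O(n^{-2\alpha/(2\alpha+1)})$. We prove that no estimator of order $n^{o(1)}$ improves the exponent of the linear rate $n^{-2\alpha/(2\alpha+d)}$. For $d=2$, $\alpha\ge1/2$ and $m\ge4\log_2n$, the best risk at order $m$ is, up to logarithmic factors,
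$$n^{-2\alpha/(2\alpha+1)}+m^{-2}(nm)^{-\alpha/(\alpha+1)},$$
and soft thresholding in a suitable dictionary attains it. A polynomial loss also occurs in one dimension, for a scaling function expansion whose scaling function is unknown. The lower bounds follow from a linearization theorem which needs no frame bounds and no bounds on the weights.

**Keywords:** wavelet shrinkage, block threshold, redundant dictionary, nonparametric regression, rank one matrix, ridge function.

## 1 Introduction

This article asks how much can be achieved by transforming a noisy sample, modifying the coefficients, and reconstructing, when all three steps may be chosen freely. We observe
$$y_x=f(x)+\varepsilon_x,\qquad x\in\{1/n_1,2/n_1,\dots,1\}^d,\qquad n=n_1^d,\tag{1.1}$$
where $n_1$ is a power of two, the errors are independent $N(0,\sigma^2)$, and $f$ is Hölder continuous of order $\alpha$.

Thresholding in an orthogonal wavelet basis is nearly minimax over many smoothness classes [2]. Wang [1] applied shrinkage and thresholding to an oversampled, nonorthogonal spline expansion and proved consistency. Once orthogonality is dropped, one may hope to find a suitable transform for every kind of structure in $f$, as curvelets were later found for edges [3].

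We show that this hope fails for one of the simplest structures, $f(x)=f_1(x_1)\cdots f_d(x_d)$ with $d\ge2$. Such functions can be estimated at the one dimensional rate. Yet shrinkage in a fixed dictionary of polynomial size gains at most logarithmic factors over the $d$ dimensional linear rate, whatever fixed nonlinearities are used (Theorem 4.2). For $d=2$ and $\alpha\ge1/2$ we determine the whole trade-off between size and risk, up to logarithmic factors (Theorem 5.2). To reach the minimax exponent, it is necessary and sufficient to use
$$\exp\big(n^{\gamma+o(1)}\big)\quad\text{coefficients},\qquad \gamma=\frac{\alpha}{(2\alpha+1)(3\alpha+2)} .\tag{1.2}$$

Cai [4] proved that termwise rules in an orthogonal basis pay a logarithmic price for adaptation. The loss found here is a power of $n$, occurs with known smoothness, and applies to all dictionaries. Low rank Hölder classes were studied for densities by Chhor, Klopp and Tsybakov [5], who obtained one dimensional rates by singular value methods.

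The closest lower bounds we know concern approximation of a prescribed function by a network with one hidden layer [6, 7, 8, 9]. Hermite expansions are used in [8], and the low rank of the Hermite tensors of a sum of ridge functions is used in [9]. We start from the same observation. The new ingredients are an inequality that controls all high degrees at once, the resulting comparison with linear estimators, and a matching construction.

## 2 Estimators of Order $m$ and Product Classes

By rescaling we take $\sigma=1$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $Z$ for a standard Gaussian vector.

**Definition 2.1** *A map $F:R^D\to R^D$ has order $m$, where $m\ge1$ is an integer, if*
$$F(y)=\sum_{i=1}^N\eta_i(A_iy),\qquad N\le2^m,\tag{2.1}$$
*where each $A_i:R^D\to R^m$ is linear, each $\eta_i:R^m\to R^D$ is Borel, and $E|\eta_i(A_iZ)|^2<\infty$.*

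Let $S_\lambda(u)=\operatorname{sign}(u)(|u|-\lambda)_+$ for $\lambda\ge0$. A *soft threshold estimator of size $N$* is
$$F(y)=\sum_{i=1}^NS_{\lambda_i}(\langle a_i,y\rangle)\,b_i,\qquad a_i,b_i\in R^D.\tag{2.2}$$
It has order $m$ whenever $N\le2^m$. Every linear estimator is of this form with $N=D$.

The estimators of [1, 2] have order $O(\log n)$. Block thresholding [10] in any frame of polynomial size, with blocks of polylogarithmic length, has polylogarithmic order. So does pointwise selection among polylogarithmically many kernel estimates [11]. Rules which learn the dictionary or tune a threshold from the whole sample, and iterated rules, need not have small order.

Let $\mathcal C_d^\alpha(L)$ consist of the functions on $[0,1]^d$ whose derivatives of order at most $\lceil\alpha\rceil-1$ are bounded by $L$, and whose derivatives of that order are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$. Our main class is
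$$\mathcal P_d=\{f\in\mathcal C_d^\alpha(L):\ f(x)=f_1(x_1)\cdots f_d(x_d)\}.$$
The Hölder condition is imposed on $f$ itself, as in [5].

For $d=1$, let $H$ be the largest power of two not exceeding $n^{1/(4\alpha+1)}$, and put
$$\mathcal S_n=\Big\{f\in\mathcal C_1^\alpha(L):\ f(x)=\sum_{k=0}^{H-1}c_k\varphi(Hx-k),\ \ \varphi=0\text{ outside }(0,1)\Big\}.$$
Both the coefficients $c_k$ and the function $\varphi$ are unknown.

For a class $\mathcal F$, define
$$R_m(\mathcal F)=\inf_{\hat f\text{ of order }m}\ \sup_{f\in\mathcal F}\ \frac1n\sum_xE(\hat f(x)-f(x))^2 .$$
Let $R_\infty(\mathcal F)$ be the same infimum over all estimators. In statements about (1.1), $n$ is sufficiently large and the positive constants $c,C$ depend only on $\alpha,L,d$.

We use three standard facts.

(1°) If $\mathcal F$ has an $\epsilon$-net in the supremum norm with $e^h$ elements, least squares over the net has risk at most $C(\epsilon^2+(1+h)/n)$.

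(2°) $\mathcal C_1^\alpha(L)$ has such a net with $h\le C_\alpha(L/\epsilon)^{1/\alpha}$; see [12].

(3°) The minimax squared error for estimating $\theta\in[-a,a]^p$ from $\theta+Z$ is at least $cp\min(a^2,1)$. This follows from a product of two point priors.

**Proposition 2.1** *For every $\alpha>0$,*
$$R_\infty(\mathcal P_d)\le Cn^{-2\alpha/(2\alpha+1)},\qquad R_\infty(\mathcal S_n)\le Cn^{-4\alpha/(4\alpha+1)}\log n .$$

PROOF: Let $f\in\mathcal P_d$, let $x^*$ maximize $|f|$, and put $b=f(x^*)$. If $|b|\le\epsilon$, approximate $f$ by zero. Otherwise $f=b^{1-d}g_1\cdots g_d$, where $g_j\in\mathcal C_1^\alpha(L)$ is the $j$th slice of $f$ through $x^*$, and $|g_j|\le|b|$. Approximating $b$ and all slices within $\epsilon/2$ changes $f$ by at most $C\epsilon$. Thus there is a $C\epsilon$-net with $h\le C\epsilon^{-1/\alpha}$. Apply (1°) with $\epsilon=n^{-\alpha/(2\alpha+1)}$.

For nonzero $f\in\mathcal S_n$, normalize so that $|c_k|\le1$ and some $c_{k^*}=1$. Then $\varphi(x)=f((x+k^*)/H)$ on $[0,1]$. This is a Taylor polynomial with bounded coefficients plus an element of $\mathcal C_1^\alpha(CH^{-\alpha})$. Hence there is a $C\epsilon$-net with
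$$h\le C\big(H\log(1/\epsilon)+H^{-1}\epsilon^{-1/\alpha}\big).$$
Take $\epsilon=(Hn)^{-\alpha/(2\alpha+1)}$. □

## 3 Analysis of Variance of an Estimator of Order $m$

In this section we observe $\theta+Z$ in $R^D$. Fix an estimator $F$ of order $m$, and let
$$r(\theta)=E|F(\theta+Z)-\theta|^2 .$$
We trace the variance of $F$ under pure noise through its Hermite expansion.

Let $E_i$ be the row space of $A_i$. Let $U_k\subset(R^D)^{\otimes k}$ be the sum over $i$ of the spaces $\operatorname{Sym}^k(E_i)$ of symmetric tensors. Then
$$\dim U_k\le2^m\binom{k+m-1}{k}\le16^m\qquad(k\le2m).\tag{3.1}$$
Partition the $k$ tensor positions into nonempty sets of sizes $k_1,\dots,k_j$. With the positions grouped accordingly,
$$U_k\subset U_{k_1}\otimes\cdots\otimes U_{k_j},\tag{3.2}$$
because the corresponding inclusion holds for each $\operatorname{Sym}^k(E_i)$.

Let $\Pi_k$ be the orthogonal projection onto $U_k$, and put $q_k(\theta)=|\Pi_k\theta^{\otimes k}|^2$. Projection onto a larger space has larger norm, so (3.2) gives
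$$q_{j+k}(\theta)\le q_j(\theta)\,q_k(\theta).\tag{3.3}$$
This inequality takes the place of any assumption on weights or frame bounds.

**Proposition 3.1** *There are linear maps $T_k:(R^D)^{\otimes k}\to R^D$ such that*
$$EF(\theta+Z)=\sum_{k\ge0}\frac{T_k\theta^{\otimes k}}{\sqrt{k!}},\qquad\sum_{k\ge0}|T_k|^2=E|F(Z)|^2=r(0),\tag{3.4}$$
*and $|T_k\theta^{\otimes k}|^2\le|T_k|^2q_k(\theta)$ for $k\ge1$.*

PROOF: Write $F=\sum_\nu F_\nu h_\nu$ in the orthonormal Hermite polynomials. The likelihood ratio $\exp(\langle\theta,z\rangle-|\theta|^2/2)$ has Hermite coefficients $\theta^\nu/\sqrt{\nu!}$. By Parseval's identity,
$$EF(\theta+Z)=\sum_\nu F_\nu\theta^\nu/\sqrt{\nu!}.$$
The symmetric $k$-tensors have an orthonormal basis $e_\nu$, indexed by the multi-indices of degree $k$, with $\langle e_\nu,\theta^{\otimes k}\rangle=\sqrt{k!/\nu!}\,\theta^\nu$. Taking $T_k=\sum_\nu F_\nu e_\nu^T$ gives (3.4).

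The same expansion applies to each term of (2.1). The mean of the $i$th term depends on $\theta$ only through its projection onto $E_i$. A symmetric tensor is determined by its homogeneous polynomial, so the rows of the $k$th map of this term lie in $\operatorname{Sym}^k(E_i)$. Summing over $i$ gives $T_k=T_k\Pi_k$. □

Call a signal $\theta$ *quiet* for $F$ if
$$q_k(\theta)\le(m/6)^k\qquad\text{for }m\le k<2m.\tag{3.5}$$
On quiet signals, one linear estimator does almost as well as $F$.

**Theorem 3.1** *There is a probability measure $\mu_m$ on $[-1,1]$, depending only on $m$ and with $\mu_m\{0\}\ge1/2$, with the following property. For every estimator of order $m$, we have $|T_1|^2\le r(0)$, and every quiet $\theta$ satisfies*
$$|T_1\theta-\theta|^2\le4m^2\int r(t\theta)\,\mu_m(dt).\tag{3.6}$$
*In particular, the linear estimator $T_1y$ has risk at most $(4m^2+1)\sup_{|t|\le1}r(t\theta)$ at every quiet $\theta$.*

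PROOF: The first bound is contained in (3.4). Every integer $k\ge m$ is a sum of integers in $[m,2m)$. Hence (3.3) extends (3.5) to all $k\ge m$, and
$$\sum_{k>m}\frac{q_k(\theta)}{k!}\le\sum_{k>m}\Big(\frac{em}{6k}\Big)^k\le1 .$$
Consider the vector valued polynomial
$$P(t)=\sum_{k\le m}\frac{t^kT_k\theta^{\otimes k}}{\sqrt{k!}}-t\theta .$$
For $|t|\le1$, Proposition 3.1 and the Cauchy–Schwarz inequality show that $P(t)$ differs from the bias of $F$ at $t\theta$ by at most $\sqrt{r(0)}$. Therefore
$$|P(t)|^2\le2r(t\theta)+2r(0).$$

M. Riesz's interpolation formula [13, Chapter X] states that a trigonometric polynomial $Q$ of degree at most $m$ satisfies
$$Q'(0)=m\sum_{j=1}^{2m}(-1)^{j+1}w_jQ(x_j),\qquad x_j=\frac{(2j-1)\pi}{2m},\quad w_j=\frac1{4m^2\sin^2(x_j/2)},$$
and that $\sum_j w_j=1$. Apply it to $Q(x)=P(\sin x)$. Since $Q'(0)=T_1\theta-\theta$, Jensen's inequality gives (3.6) with $\mu_m=\frac12\delta_0+\frac12\sum_jw_j\delta_{\sin x_j}$. □

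Next we show that a random rank one tensor is likely to be quiet, even when its norm is very large. Identify $R^D$ with $R^{p_1}\otimes\cdots\otimes R^{p_d}$, and let $X=g_1\otimes\cdots\otimes g_d$ have independent standard Gaussian factors.

**Proposition 3.2** *If $\delta=384\cdot32^d\,\tau^2m^{d-1}\le1/2$, then $\tau X$ is quiet with probability at least $1-2\delta^m$.*

PROOF: Fix $m\le k<2m$ and put $Q=16^m$. Regard $\Pi_k$ as a tensor with $2k$ positions. It belongs to $U_k\otimes U_k$, has norm at most $\sqrt Q$, and satisfies $q_k(X)=\langle\Pi_k,X^{\otimes2k}\rangle$.

Each position carries $d$ indices. Wick's formula gives
$$EX^{\otimes2k}=\sum_{\pi=(\pi_1,\dots,\pi_d)}\Delta_\pi ,$$
where each $\pi_j$ is a pairing of the $2k$ positions. An entry of $\Delta_\pi$ is one if, for every $j$, positions paired by $\pi_j$ have equal $j$th indices. Otherwise it is zero. There are $((2k-1)!!)^d\le k^{dk}$ terms.

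Fix $\pi$. The union of its pairings is a graph of maximum degree at most $d$, so it has a proper coloring with $d+1$ colors. Split each color class between the first and the last $k$ positions. This gives at most $2d+2$ nonempty classes, none of which contains a pair. By (3.2), $\Pi_k$ lies in the tensor product $\mathcal U$ of the spaces $U_j$ attached to these classes. By (3.1), $\dim\mathcal U\le Q^{2d+2}$.

Choose an orthonormal basis of $\mathcal U$ consisting of products of unit tensors, one for each class. The inner product of such a product with $\Delta_\pi$ is a sum in which every summation index occurs in exactly two different factors. Merge two factors by summing over all indices they share. By Cauchy–Schwarz, the result has norm at most the product of their norms. Every remaining index still occurs in two different factors, so we may repeat this step. Thus the inner product has modulus at most one.

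It follows that the projection of $\Delta_\pi$ onto $\mathcal U$ has norm at most $Q^{d+1}$. Hence
$$Eq_k(X)\le Q^{d+3/2}k^{dk}\le(64\cdot32^dm^d)^k .$$
Since $q_k(\tau X)=\tau^{2k}q_k(X)$, Markov's inequality shows that (3.5) fails at $k$ with probability at most $\delta^k$. Sum over $k$. □

Inequality (3.3) also gives a result for general priors, which we record but do not use later. Apart from the absolute values, the sum $b$ below is the squared norm of the low degree likelihood ratio of [14]. The result says that this quantity also limits the separation achieved by real valued statistics of the form (2.1).

**Proposition 3.3** *Let $\theta,\theta'$ be independent draws from a prior with bounded support, and suppose that*
$$b=\sum_{k\le576m}\frac{E|\langle\theta,\theta'\rangle|^k}{k!}\le2^m .$$
*Let $F$ be a real valued statistic of order $m$ with $EF(Z)^2\le1$. Then there is a set $\mathcal G$ of prior probability at least $1-2^{-m}$ such that $|E[1_{\mathcal G}(\theta)F(\theta+Z)]|\le\sqrt b+1$.*

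PROOF: Proposition 3.1 holds for real valued $F$ with the same proof. For $m\le k<2m$,
$$Eq_k(\theta)\le|\Pi_k|\,\big(E\langle\theta,\theta'\rangle^{2k}\big)^{1/2}\le4^m\big(2^m(2k)!\big)^{1/2}\le(24m)^k.$$
Let $\mathcal G$ be the set where $q_k\le(96m)^k$ for these $k$. Markov's inequality gives the required probability. By (3.3), the same bound holds on $\mathcal G$ for all $k\ge m$, so the degrees above $576m$ in (3.4) contribute at most one. The other degrees contribute at most $\sqrt b$, by Cauchy–Schwarz and the inequality $|E1_{\mathcal G}\theta^{\otimes k}|^2\le E|\langle\theta,\theta'\rangle|^k$. □

## 4 Lower Bounds

Let $\Theta(a)$ be the set of tensors $u_1\otimes\cdots\otimes u_d$ in $R^D$, $D=p_1\cdots p_d$, whose entries are bounded in modulus by $a$.

**Theorem 4.1** *There is $c_d>0$ such that, for all $0<a\le\infty$, every estimator of order $m$ satisfies*
$$\sup_{\theta\in\Theta(a)}r(\theta)\ge c_d\,\frac D{m^2}\,\min\Big\{\frac1{m^{d-1}},\ \frac{a^2}{\log^d(eD)}\Big\}.\tag{4.1}$$

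PROOF: Let $\Omega$ be the event that every squared entry of $X$ is at most $C_d\log^d(eD)$. A union bound over the entries of the $g_j$ gives $P(\Omega^c)\le9^{-d}/4$ for suitable $C_d$.

Let $\tau^2$ be the minimum in (4.1), multiplied by a small constant depending only on $d$. We may then assume that $\tau\le1$ and that $\tau X\in\Theta(a)$ on $\Omega$. By Proposition 3.2, we may also assume that the event
$$\Omega'=\Omega\cap\{\tau X\text{ is quiet}\}$$
has probability at least $1-9^{-d}/2$.

For any matrix $B$ we have $E|BX|^2=|B|^2$. A polynomial $P$ of degree $d$ in Gaussian variables satisfies $EP^4\le9^d(EP^2)^2$ [15, Chapter 5]. Applying this to the coordinates of $BX$ and using Cauchy–Schwarz gives $E|BX|^4\le9^d|B|^4$. Consequently
$$E[1_{\Omega'}|BX|^2]\ge(1-2^{-1/2})|B|^2\ge|B|^2/4.\tag{4.2}$$

Let $\bar r$ be the Bayes risk of $F$ for the prior $\theta=t\tau X1_\Omega$, where $t\sim\mu_m$ is independent of $X$. Then $|T_1|^2\le r(0)\le2\bar r$. Averaging (3.6) over $\Omega'$ and using (4.2) gives
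$$\tau^2|T_1-I|^2\le16m^2\bar r .$$
Therefore
$$D=|I|^2\le2|T_1|^2+2|T_1-I|^2\le36m^2\bar r/\tau^2 .\qquad\Box$$

REMARK: The prior does not depend on the estimator. The bound therefore also holds for a dictionary drawn at random, independently of the signal and the sample.

To pass to regression, we need to know that restriction to a subspace preserves the order.

**Lemma 4.1** *Let $F$ have order $m$ on $R^n$, and let $\mathcal J:R^D\to R^n$ be a linear isometry. There is an estimator of order $m$ on $R^D$ whose risk at each $\theta$ is at most the risk of $F$ at $\mathcal J\theta$.*

PROOF: Let $Z'$ be standard Gaussian on the orthogonal complement of the range of $\mathcal J$, and use $y\mapsto E\,\mathcal J^TF(\mathcal Jy+Z')$. Its $i$th term is a function of $A_i\mathcal Jy$, which we set to zero on the null set where the integral does not exist. Jensen's inequality gives both the square integrability of the terms and the comparison of risks. □

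**Theorem 4.2** *Let $\alpha>0$. If $d\ge2$ and $m^{d-1}\le n^{2\alpha/d}$, then*
$$R_m(\mathcal P_d)\ge\frac{c}{m^2\log^dn}\,(nm^{d-1})^{-2\alpha/(2\alpha+d)}.\tag{4.3}$$
*If $d=1$ and $m\le n^{2\alpha}$, then*
$$R_m(\mathcal S_n)\ge\frac c{m^2\log^2n}\,(nm)^{-2\alpha/(2\alpha+1)}.\tag{4.4}$$

PROOF: Fix a smooth $\psi$ with compact support in $(0,1)$, such that $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]$. Let $p\le n_1/2$ be a power of two. The $p^d$ functions
$$\psi_j(x)=\prod_{i=1}^d\psi(px_i-j_i),\qquad j\in\{0,\dots,p-1\}^d,$$
have disjoint supports. Their sample vectors have a common norm $\zeta$, with $\zeta^2\asymp n/p^d$. Put $f_\theta=\zeta^{-1}\sum_j\theta_j\psi_j$. The map from $\theta$ to the sample vector of $f_\theta$ is an isometry. The Hölder norm of $f_\theta$ is at most $Cp^\alpha\zeta^{-1}\max_j|\theta_j|$, so
$$f_\theta\in\mathcal C_d^\alpha(L)\qquad\text{if}\qquad\max_j\theta_j^2\le a^2:=cnp^{-2\alpha-d}.\tag{4.5}$$

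For (4.3), let $p$ be the largest power of two not exceeding $\frac12(nm^{d-1})^{1/(2\alpha+d)}$. The condition on $m$ gives $p\le n_1/2$, and $a^2\ge cm^{1-d}$. If $\theta\in\Theta(a)$, then $f_\theta\in\mathcal P_d$. Lemma 4.1 and Theorem 4.1 give
$$nR_m(\mathcal P_d)\ge\frac{cp^d}{m^{d+1}\log^dn},$$
which is (4.3).

For (4.4), let $p$ be the largest power of two not exceeding $\frac12(nm)^{1/(2\alpha+1)}$. Then $H\le p\le n/2$ and $a^2\ge c/m$. Arrange $\theta$ as a matrix with $H$ rows of $p/H$ consecutive entries. If this matrix is $uv^T$, then
$$f_\theta(x)=\sum_ku_k\varphi(Hx-k),\qquad\varphi(x)=\zeta^{-1}\sum_jv_j\psi(px/H-j).$$
Thus $f_\theta\in\mathcal S_n$ when the entries are bounded by $a$. Lemma 4.1 and Theorem 4.1 with two tensor factors give $nR_m(\mathcal S_n)\ge cp/(m^3\log^2n)$. □

**Corollary 4.1** *If $d\ge2$ and $\log_2n\le m\le n^{o(1)}$, then*
$$R_m(\mathcal P_d)=n^{-2\alpha/(2\alpha+d)+o(1)}.$$
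*For the same $m$ in one dimension, $R_m(\mathcal S_n)=n^{-2\alpha/(2\alpha+1)+o(1)}$. Both exceed the minimax risk by a power of $n$.*

PROOF: Least squares with piecewise polynomials on cubes of side about $n^{-1/(2\alpha+d)}$ is linear and has risk $O(n^{-2\alpha/(2\alpha+d)})$ on $\mathcal C_d^\alpha(L)$. Combine this with Theorem 4.2 and Proposition 2.1. □

## 5 A Class of Nearly Optimal Threshold Estimators

We now show that for matrices the powers of $m$ in (4.1) are correct. We construct a rational rule for shrinking singular values and approximate it by an estimator of the form (2.2). Two lemmas are needed. The first uses a rational analogue of the Fejér kernel.

**Lemma 5.1** *Let $\ell,J\ge1$ be integers and let $t>0$. Put $M=\ell J$ and $t_j=t(1+j/M)$. There is a function*
$$\rho(x)=1+\sum_{j=1}^M\frac{c_j}{1+t_jx},\qquad|c_j|\le(30M)^M,$$
*such that, for all $u\ge0$, we have $0\le\rho(u^2)\le1$ and*
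$$u^2\big(1-\rho(u^2)\big)^2\le\frac J{\ell^2t},\qquad\rho(u^2)\le(2/3)^J\ \text{ if }\ 2\ell^2tu^2\le1.\tag{5.1}$$

PROOF: Put $s_j=\sqrt{t_j}$, and divide the indices into $J$ groups of size $\ell$. For a group $G$, define
$$\omega_G=\sum_{j\in G}s_j,\qquad\phi_G(u)=\sum_{j\in G}\arctan(s_ju),\qquad\kappa_G(u)=\frac{\sin^2\phi_G(u)}{\omega_G^2u^2},$$
with $\kappa_G(0)=1$. Then $\ell^2t\le\omega_G^2\le2\ell^2t$ and $0\le\kappa_G\le\min\{1,(\omega_Gu)^{-2}\}$. If $\omega_Gu\le1$, then $\frac\pi4\omega_Gu\le\phi_G\le1$, so $\kappa_G\ge(\frac\pi4\sin1)^2>1/3$.

Set $\rho(u^2)=\prod_G(1-\kappa_G(u))$. Then $0\le\rho\le1$ and $1-\rho(u^2)\le\min\{1,J/(\ell^2tu^2)\}$. Both inequalities in (5.1) follow.

To find the partial fractions, let
$$I_G(u)=\frac1{2i}\Big[\prod_{j\in G}(1+is_ju)-\prod_{j\in G}(1-is_ju)\Big].$$
This is an odd real polynomial of degree at most $\ell$. With $x=u^2$,
$$1-\kappa_G(u)=\frac{\prod_{j\in G}(1+t_jx)-\big(I_G(u)/(\omega_Gu)\big)^2}{\prod_{j\in G}(1+t_jx)} .$$
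The subtracted term is a polynomial in $x$ of degree less than $\ell$. Thus $\rho(\infty)=1$, and $\rho$ has at most simple poles, at the points $-1/t_j$.

At any of these points, $|s_ku|\le\sqrt2$ for all $k$, and $|\omega_Gu|^2\ge1/2$. Each numerator therefore has modulus at most $1+2\cdot6^\ell\le15^\ell$. Also $|1-t_k/t_j|\ge1/(2M)$ for $k\ne j$. Hence $|c_j|\le15^M(2M)^M$. □

For a function $\phi(y)=\int e^{i\langle\xi,y\rangle}\mu(d\xi)$, write
$$\|\phi\|_{\mathcal B}=\int(1+|\xi|)^2\,|\mu|(d\xi).$$
Products correspond to convolutions, so $\|\phi_1\phi_2\|_{\mathcal B}\le\|\phi_1\|_{\mathcal B}\|\phi_2\|_{\mathcal B}$. The second lemma is the sampling argument of Barron [16] and Klusowski and Barron [17], written for soft thresholding.

**Lemma 5.2** *Let $\phi$ be real and odd with $\|\phi\|_{\mathcal B}\le V$. For $B\ge1$ and any integer $N\ge1$, there is a function $\tilde\phi(y)=\sum_{i\le N}b_iS_{\lambda_i}(\langle a_i,y\rangle)$ such that*
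$$\sup_{|y|\le B}|\phi(y)-\tilde\phi(y)|\le\frac{4VB^2}{\sqrt N},\qquad|\tilde\phi(y)|\le VB|y|\quad\text{for all }y.$$

PROOF: We have $\phi(y)=-\int\sin\langle\xi,y\rangle\operatorname{Im}\mu(d\xi)$. Taylor's formula gives
$$\sin(su)=sS_0(u)-s^2\int_0^B\sin(s\lambda)S_\lambda(u)\,d\lambda\qquad(|u|\le B).$$
Use this with $s=|\xi|$ and $u=\langle\xi/|\xi|,y\rangle$. On the ball $|y|\le B$ we obtain
$$\phi(y)=V'E[\epsilon S_\lambda(\langle a,y\rangle)],$$
where $0\le V'\le VB$, and $(\epsilon,a,\lambda)$ consists of a random sign, unit vector and threshold.

Let $\tilde\phi$ be the average of $N$ independent copies. Each $S_\lambda$ is a contraction vanishing at zero. By symmetrization and the contraction principle [18, Theorem 4.12], the expected uniform error is at most
$$4V'B\,E\Big|N^{-1}\sum_i\epsilon_i'a_i\Big|\le\frac{4VB^2}{\sqrt N},$$
where the $\epsilon_i'$ are independent symmetric signs. Some realization satisfies this bound. Every realization satisfies the growth bound. □

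**Theorem 5.1** *Let $\beta\ge1$, $p\ge2$, $0<\Lambda\le p^\beta$ and $m\ge2\log_2p$. For matrices of a given shape with at most $p$ rows and $p$ columns, there is a soft threshold estimator of size at most $2^m$ such that*
$$\sup_{\operatorname{rank}\theta\le1,\ |\theta|\le\Lambda}r(\theta)\le C_\beta(\log p)^{10}\Big[p+\frac1{m^2}\min\Big\{\Lambda^2,\frac{p^2}m\Big\}\Big].\tag{5.2}$$

PROOF: Constants in this proof depend only on $\beta$. The identity estimator handles bounded $p$, so assume that $p$ is large. Pad the signal and the noise with zeros to size $p\times p$.

For an integer $\ell\ge1$, put
$$t=t(\ell)=\max\Big\{\frac\ell{p^2},\ \frac1{4(\Lambda+3\sqrt p)^2}\Big\}.\tag{5.3}$$
Call $\ell$ admissible if $18p\ell^2t\le1$. Then $\ell=1$ is admissible, and every admissible $\ell$ is at most $p^{1/3}$. For each admissible $\ell$ we construct an estimator with
$$\log_2(\text{size})\le C_1\ell\log^3p,\qquad\text{risk}\le C\Big(p+\frac{\log p}{\ell^2t}\Big).\tag{5.4}$$

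*Step 1: the rational rule.* Let $\mathcal Y$ be the set of matrices $y=\theta+z$ with $\theta$ as in (5.2) and $\|z\|\le3\sqrt p$. On $\mathcal Y$ we have $|y|\le B:=\Lambda+3p$. The singular values of $y$ satisfy
$$u_1\le\Lambda+3\sqrt p,\qquad u_i\le3\sqrt p\quad(i\ge2).$$
Take $\rho$ from Lemma 5.1 with $J=\lceil3\log p\rceil$, so that $(2/3)^J\le1/p$. With $W=y^Ty$, define
$$F_0(y)=y\rho(W)=y+\sum_{j=1}^Mc_j\,y(I+t_jW)^{-1}.$$
This rule replaces each $u_i$ by $u_i\rho(u_i^2)$.

Let $y_1$ be a best rank one approximation of $y$. By (5.1) and admissibility, $|F_0(y)-y_1|^2\le J/(\ell^2t)+9$. The matrix $y_1-\theta$ has rank at most two and operator norm at most $6\sqrt p$. Hence
$$|F_0(\theta+z)-\theta|^2\le C\Big(p+\frac{\log p}{\ell^2t}\Big)\qquad\text{if }\|z\|\le3\sqrt p.\tag{5.5}$$

*Step 2: the resolvents.* Let $s\in[t,2t]$, so that $s\le1$, and let $K\ge1$ be an integer. We claim that there is a real, odd, matrix valued function $G_s$ whose entries have $\mathcal B$-norm at most $p^{CK}$, and such that
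$$|G_s(y)-y(I+sW)^{-1}|\le Be^{19\ell}2^{-K}\qquad(y\in\mathcal Y).\tag{5.6}$$

If the second term attains the maximum in (5.3), then $\|sW\|\le1/2$ on $\mathcal Y$. In this case the polynomial $y\sum_{k\le K}(-sW)^k$ satisfies (5.6).

Otherwise $t=\ell/p^2$. For independent standard Gaussian vectors $g,h,g',h'$ in $R^p$, integration first in $g,g'$ and then in $h,h'$ gives
$$\Gamma(y):=E\Big[hh^T\cos\big(\sqrt s\,(g^Tyh+g'^Tyh')\big)\Big]=\frac{(I+sW)^{-1}}{\det(I+sW)} .\tag{5.7}$$
This representation shows that the entries of $\Gamma$ have $\mathcal B$-norm at most $Cp^2$. To cancel the determinant, we truncate its Cauchy–Binet expansion:
$$\Delta(y)=\sum_{k\le K}s^k\sum_{\#I=\#I'=k}(\det y_{I,I'})^2 .$$
The inner sum is the $k$th elementary symmetric function of the $u_i^2$. Therefore
$$\Delta(y)/\det(I+sW)=P(S\le K),$$
where $S$ is a sum of independent Bernoulli variables with parameters $su_i^2/(1+su_i^2)$. On $\mathcal Y$ we have $ES\le1+9sp^2\le19\ell$, however large $u_1$ is. Thus
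$$P(S>K)\le2^{-K}E2^S\le2^{-K}e^{19\ell},$$
and $y\Gamma(y)\Delta(y)$ satisfies (5.6).

In both cases, each entry of the polynomial factor has degree at most $2K+1$, and its absolute coefficients sum to at most $(K+1)p^{2K}$. Fix an odd, smooth, compactly supported $\chi$ with $\chi(u)=u$ on $[-1,1]$. In the polynomial factor, replace each $y_{ab}$ by $B\chi(y_{ab}/B)$, which has $\mathcal B$-norm at most $CB$. This changes nothing on $\mathcal Y$ and preserves oddness. Since $B\le p^{\beta+2}$ and the norm is submultiplicative, the claim follows.

*Step 3: the dictionary.* Choose $K=\lceil C\ell\log^2p\rceil$ with $C$ so large that
$$M(30M)^MBe^{19\ell}2^{-K}\le1.$$
Let $F_1(y)=(B\chi(y_{ab}/B))_{a,b}+\sum_jc_jG_{t_j}(y)$. Then $|F_1-F_0|\le1$ on $\mathcal Y$. The entries of $F_1$ are odd and have $\mathcal B$-norm at most $V=p^{CK}$.

Apply Lemma 5.2 to each entry with $N=\lceil(4VB^2p)^2\rceil$. We obtain a soft threshold estimator $F$ of size $p^2N$, which obeys the size bound in (5.4). It satisfies $|F-F_0|\le2$ on $\mathcal Y$, and $|F(y)|\le pVB|y|$ everywhere.

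The event $\|Z\|>3\sqrt p$ has probability at most $e^{-p/2}$ [19, Theorem II.13]. By Cauchy–Schwarz, its contribution to the risk is at most $p^{CK}e^{-p/4}$. This is at most one for large $p$, because $K\log p\le Cp^{1/3}\log^3p$. Together with (5.5), this proves (5.4).

*Step 4: the choice of $\ell$.* If $m<C_1\log^3p$, the better of the zero and identity estimators has risk at most $\min\{\Lambda^2,p^2\}$, which gives (5.2). Otherwise take the largest admissible $\ell$ with $C_1\ell\log^3p\le m$.

If $\ell+1$ is not admissible, then $(\ell+1)^2t(\ell+1)\le8\ell^2t(\ell)$ gives $1/(\ell^2t)\le144p$. If $\ell+1$ is admissible, then $\ell\ge m/(2C_1\log^3p)$, and (5.3) gives
$$\frac1{\ell^2t}\le72p+\min\Big\{\frac{8\Lambda^2}{\ell^2},\frac{p^2}{\ell^3}\Big\}.$$
In either case (5.2) follows from (5.4). □

**Corollary 5.1** *Consider $p\times p$ matrices of rank at most one with entries in $[-1,1]$, observed in standard Gaussian noise. For $m\ge2\log_2p$, the smallest maximum risk among estimators of order $m$ is*
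$$p+p^2/m^3,$$
*up to powers of $\log p$. The same holds for soft threshold estimators of size at most $2^m$.*

PROOF: Use Theorem 5.1 with $\Lambda=p$, Theorem 4.1 with $a=1$, and (3°) for matrices with a single nonzero column. □

REMARK: A soft threshold is a difference of two rectified linear units. Thus the width which a network with one hidden layer needs to achieve risk $p^{1+o(1)}$ in this problem is $\exp(p^{1/3+o(1)})$. The lower bound allows arbitrary weights and any activations whose units have finite variance under pure noise.

We can now prove the main result.

**Theorem 5.2** *In model (1.1), let $d=2$, $\alpha\ge1/2$ and $m\ge4\log_2n$. Put*
$$\Psi_n(m)=n^{-2\alpha/(2\alpha+1)}+m^{-2}(nm)^{-\alpha/(\alpha+1)}.$$
*Then*
$$c(\log n)^{-2}\,\Psi_n(m)\le R_m(\mathcal P_2)\le C(\log n)^{11}\,\Psi_n(m).\tag{5.8}$$
*The upper bound is attained by a soft threshold estimator of size at most $2^m$.*

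PROOF: Functions of $x_1$ alone are products. Use the bumps $\psi(px_1-j)$, where $p$ is the largest power of two not exceeding $\frac12n^{1/(2\alpha+1)}$. Since $\alpha\ge1/2$, we have $p\le n_1/2$. As in (4.5), the sample vectors of $\mathcal P_2$ contain an isometric copy of $[-a,a]^p$ with $a^2=cnp^{-2\alpha-1}\ge c$. By (3°),
$$R_\infty(\mathcal P_2)\ge cn^{-2\alpha/(2\alpha+1)}.$$
For $m\le n^\alpha$, combine this with (4.3). For $m>n^\alpha$, the first term of $\Psi_n(m)$ is the larger one. This proves the lower bound.

For the upper bound we use a multiresolution decomposition. For $0\le j\le\log_2n_1$, let $P_j$ project $R^{n_1}$ onto the vectors which are polynomials of degree less than $\lceil\alpha\rceil$ on each of the $2^j$ dyadic blocks. These spaces are nested, and the last is $R^{n_1}$. Put $Q_j=P_{j+1}-P_j$.

The sample matrix $\Phi$ of $f\in\mathcal P_2$ has rank at most one. It has the orthogonal decomposition
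$$\Phi=P_0\Phi P_0+\sum_j\big(Q_j\Phi P_j+P_j\Phi Q_j+Q_j\Phi Q_j\big).\tag{5.9}$$
Express each piece in orthonormal bases of the ranges of its two projections. A piece at level $j$ becomes a matrix of rank at most one, with at most $p=\lceil\alpha\rceil2^j$ rows and columns, observed in standard Gaussian noise. Taylor's theorem gives $|\Phi-P_j\Phi P_j|^2\le Cn2^{-2j\alpha}$. The squared norm of the piece is therefore at most $\Lambda^2=Cnp^{-2\alpha}$.

Use the identity estimator on the first piece and on all pieces with $p^2\le n^{1/(2\alpha+1)}$. Each then has risk at most $Cn\Psi_n(m)$.

On every other piece, $\Lambda\le p^{2\alpha+2}$ and $\lfloor m/2\rfloor\ge2\log_2p$ for large $n$. Use either zero or the estimator of Theorem 5.1 with size at most $2^{\lfloor m/2\rfloor}$, whichever has the smaller risk bound. Apart from a factor $C\log^{10}n$, the risk is at most
$$\min\{np^{-2\alpha},p\}+m^{-2}\min\{np^{-2\alpha},p^2/m\}.$$
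Bounding each minimum by a weighted geometric mean, this is at most
$$n^{1/(2\alpha+1)}+m^{-2}n^{1/(\alpha+1)}m^{-\alpha/(\alpha+1)}=n\Psi_n(m).$$

There are $O(\log n)$ pieces. Reconstruction by (5.9) gives a soft threshold estimator of size at most $2^m$, and the risks of the pieces add. Dividing by $n$ proves the upper bound. □

REMARK: The two terms of $\Psi_n(m)$ are equal at $m=n^\gamma$, which gives (1.2). The dictionary depends on $\alpha$, $L$ and $\sigma$, and is obtained by random sampling. For $d\ge3$ we have determined the exponent only when $m=n^{o(1)}$. The lower bounds remain valid for the worst case over the uncorrelated errors of [1], since Gaussian errors are among them. The upper bound in (5.8) is proved only for Gaussian errors.

## 6 An Example

Take $\alpha=1$ and $d=2$, so that $f(x_1,x_2)=f_1(x_1)f_2(x_2)$ is Lipschitz. Then $\Psi_n(m)=n^{-2/3}+n^{-1/2}m^{-5/2}$. Up to logarithmic factors, the best maximum risks are as follows.

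| Estimators | Risk |
|---|---|
| Linear | $n^{-1/2}$ |
| Shrinkage of polynomially many coefficients | $n^{-1/2}$ |
| Shrinkage of $\exp(n^{1/30})$ coefficients | $n^{-7/12}$ |
| Shrinkage of $\exp(n^{1/15})$ coefficients | $n^{-2/3}$ |
| Unrestricted | $n^{-2/3}$ |

In one dimension, let $f$ be Lipschitz and consist of about $n^{1/5}$ equally spaced copies of one unknown pulse, with unknown amplitudes. Fitting the pulse from the sample gives risk $O(n^{-4/5}\log n)$. Every estimator of polylogarithmic order has maximum risk at least $n^{-2/3}$, up to logarithmic factors. That is the rate for a Lipschitz function with no repetition at all.
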